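# Random Distortion Testing from Quantized Samples: An Error Floor and the Exact Trade-Off Between Levels and Truncation Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** Random distortion testing (RDT) decides whether the running mean of an otherwise arbitrary signal, observed in unit-variance white Gaussian noise, stays within $\tau$ of a nominal value or stays at a distance between $\tau^+$ and $\tau_H$ from it. The truncated sequential test T-SeqRDT meets any prescribed error levels, and its extension to distributed systems was left open. We show that this guarantee does not survive quantization. If each sample is quantized to $K$ levels, the minimax error probability is $e^{-\Theta(K)}$, even with unrestricted feedback, shared randomness and an unlimited number of samples. When the gap $\Delta=\tau^+-\tau$ is smaller than both $2\tau$ and $\tau_H-\tau^+$, we find the exact error exponent as $K\to\infty$, for every ratio of truncation time to $K$ and for untruncated tests. In that case, as the error level $\alpha$ tends to zero, $4\log(1/\alpha)/(\sqrt3\pi\Delta)$ levels are, to first order, necessary and sufficient to match the unquantized truncation time. For small $\Delta$, removing slightly more than one bit from this resolution makes the level $\alpha$ unattainable at any sample size.

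**Index Terms—** Random distortion testing, truncated sequential testing, decentralized detection, quantization, error exponent, finite memory.

## I. INTRODUCTION

A sensor often cannot forward or accumulate its measurements exactly. It reports a few bits per sample to a fusion center, which makes the decision. For classical hypotheses, the resulting loss can usually be recovered by taking more samples. We show that this fails for RDT, and we determine by how much.

RDT was introduced in [2] for a single observation. It was extended to a fixed sample size by BlockRDT [3] and to sequential testing by SeqRDT [4]. Khanduri, Pastor, Sharma and Varshney [1] then proposed T-SeqRDT, which keeps the probabilities of false alarm and missed detection below any prescribed levels. A distinctive feature of their model is that only the running mean of the signal is constrained. Individual samples may be large, dependent and non-stationary. They name the generalization to distributed systems as a direction for future work.

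Decentralized detection is well developed for i.i.d. observations [5], [6], including two-sided tests of a normal mean from binary messages [7]. Robust versions allow each marginal law to range over an uncertainty class [8], [9]. In these models, a fixed quantizer typically lowers the rate at which errors decay but does not stop the decay. Similarly, a time-varying machine with four states can test two simple i.i.d. hypotheses with vanishing error [10]. Finite-memory inference is surveyed in [11], and an adversarial version is studied in [12].

The closest earlier impossibility results that we know concern the communication complexity of addition. Viola [13] showed that $k$ players need order $k\log k$ bits to test a modular sum of their inputs; see also [14]. Appendix A uses the same principle: a sum of many coarsely known terms is smoothly distributed. Those results give orders of magnitude for noiseless inputs whose partial sums are unconstrained. They do not give an error exponent for the problem of [1].

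Our contributions are as follows.

- We prove that every test based on $K$-level samples has error at least $e^{-O(K)}$, however long it runs. The quantizers may be adaptive and randomized, and their cells need not be intervals.
- We give a truncated test, Q-RDT, that uses feedback and a shared dither. When $\Delta<\min(2\tau,\tau_H-\tau^+)$, we prove that its error exponent is optimal.
- Under the same condition, we locate two thresholds on the number of levels. Below the first, the test is impossible. Above the second, quantization does not lengthen the truncation time to first order. For small gaps they are about one bit apart.
- We deduce that RDT at level $\alpha$ needs $\log_2\log(1/\alpha)+O(1)$ bits of memory when a clock and random bits are free.

Section II states the problem and Section III the main results. Section IV presents Q-RDT. Section V proves the lower bounds, and Section VI concludes.

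*Notation:* Logarithms are natural, and $|\cdot|$ applied to a set is its Lebesgue measure. Subscripts on $\Lambda$ and $\phi$ denote partial derivatives. Asymptotic notation refers to $K\to\infty$ with the model parameters fixed, unless stated otherwise.

## II. PROBLEM STATEMENT

We use the model of [1, Eq. (5) and Assumption 2.1], with the nominal value subtracted. The observations are $Y_n=\Xi_n+X_n$. The $X_n$ are i.i.d. $\mathcal N(0,1)$ and independent of the signal $\Xi$. Fix $N_0\in\mathbb N$ and $0<\tau<\tau^+<\tau_H<\infty$. With $S_n=\Xi_1+\dots+\Xi_n$, the hypotheses are

$$
\begin{aligned}
\mathcal H_0&:\ |S_n|\le\tau n &&\text{for all } n\ge N_0\ \text{(a.s.)},\\
\mathcal H_1&:\ \tau^+n\le |S_n|\le\tau_H n &&\text{for all } n\ge N_0\ \text{(a.s.)}.
\end{aligned}\tag{1}
$$

Set $\Delta=\tau^+-\tau$ and $w=\min(2\tau,\tau_H-\tau^+)$.

*Definition 2.1 ($K$-level test):* The sensor and the fusion center share a random seed $\mathsf R$, independent of $(\Xi,X)$. At time $n$ the sensor sends

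$$U_n=q_n(Y_n;\mathsf R,U_1,\dots,U_{n-1})\in\{1,\dots,K\},$$

where $q_n$ is any measurable map. The stopping time $T$ and the decision are based on $\mathsf R$ and the messages. Failing to stop counts as an error.

Let $\mathsf P_e(K,N)$ be the infimum, over $K$-level tests with $T\le N$, of the largest error probability over all signals in (1). We allow $N=\infty$. By conditioning on $\Xi$, it suffices to take the supremum over deterministic signals.

*Remark 1:* A randomized, time-varying machine with $K$ states is a $K$-level test, with $U_n$ as its state. Likewise, a sensor with $M$ memory states and $K$ output symbols can be simulated by an $MK$-level test.

The exact exponent requires that the gap be narrower than the hypotheses.

*Assumption 2.2:* $\Delta<w$.

The experiments in [1] take $\tau=0.2$ and leave $\tau_H$ free to be large. The assumption then covers the gaps $0.1$, $0.2$ and $0.3$ used there, but not the gap $0.5$.

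## III. THE ERROR EXPONENT

Let $\psi(x)=\log(\sinh x/x)$, a smooth, even and strictly convex function. The expansion $\psi(x)=\sum_{k\ge1}\log(1+x^2/(k\pi)^2)$ gives

$$\log(1+x^2/6)\le\psi(x)\le x^2/6,\qquad x\psi'(x)\le2\psi(x).\tag{2}$$

The sum of a standard normal variable and an independent uniform variable on $[-h/2,h/2]$ has cumulant generating function

$$\Lambda(\lambda,h)=\lambda^2/2+\psi(\lambda h/2).$$

Put $\phi(\lambda,h)=\lambda\Delta/2-\Lambda(\lambda,h)$ and $\bar\mu=\Delta^2/8$. For $0\le\mu\le\bar\mu$, let $\lambda_\mu^\pm=\Delta/2\pm\sqrt{\Delta^2/4-2\mu}$. For positive $\lambda\in[\lambda_\mu^-,\lambda_\mu^+]$, let $h_\mu(\lambda)\ge0$ solve $\phi(\lambda,h)=\mu$. Define

$$A(\mu)=\frac12\int_{\lambda_\mu^-}^{\lambda_\mu^+}h_\mu(\lambda)\,d\lambda
=\int_{\lambda_\mu^-}^{\lambda_\mu^+}\psi^{-1}\Big(\frac{\lambda\Delta}2-\frac{\lambda^2}2-\mu\Big)\frac{d\lambda}{\lambda},$$

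$$E(t)=\min_{0\le\mu\le\bar\mu}\{\mu t+A(\mu)\}\quad(0<t<\infty),\qquad E(\infty)=A(0).\tag{3}$$

*Lemma 3.1:* We have

$$\sqrt3\pi\Big(\frac\Delta2-\sqrt{2\mu}\Big)\le A(\mu)\le e^{(\bar\mu-\mu)/2}\sqrt3\pi\Big(\frac\Delta2-\sqrt{2\mu}\Big).\tag{4}$$

The function $E$ is concave and nondecreasing, and $E(t)\to A(0)$ as $t\to\infty$. Moreover, $E(t)\le\Delta^2t/8$, with equality if and only if $t\le t_0:=2\sqrt3\pi/\Delta$.

PROOF: By (2), $\sqrt{6y}\le\psi^{-1}(y)\le e^{y/2}\sqrt{6y}$. We apply this with $y=(\lambda_\mu^+-\lambda)(\lambda-\lambda_\mu^-)/2\le\bar\mu-\mu$. Then (4) follows from

$$\int_a^b\frac{\sqrt{(b-\lambda)(\lambda-a)}}{\lambda}\,d\lambda=\pi\Big(\frac{a+b}2-\sqrt{ab}\Big).$$

By dominated convergence, $A$ is continuous. A minimizer in (3) is at most $A(0)/t$, which gives the limit. Concavity and monotonicity hold because $E$ is a minimum of nondecreasing affine functions.

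Finally, $A(\bar\mu)=0$, so $E(t)\le\bar\mu t$. Equality holds exactly when $t\le A(\mu)/(\bar\mu-\mu)$ for all $\mu<\bar\mu$. By (4), this ratio is at least $t_0$ and tends to $t_0$ as $\mu\to\bar\mu$. ■

*Theorem 3.2 (Error floor and exact exponent):* Let $t\in(0,\infty]$, and read $\lfloor tK\rfloor$ as $\infty$ when $t=\infty$.

(i) $\displaystyle\liminf_{K\to\infty}-\tfrac1K\log\mathsf P_e(K,\lfloor tK\rfloor)\ge E(t)$.

(ii) Under Assumption 2.2, $\displaystyle\lim_{K\to\infty}-\tfrac1K\log\mathsf P_e(K,\lfloor tK\rfloor)=E(t)$.

(iii) With or without Assumption 2.2, $\mathsf P_e(K,\infty)=e^{-\Theta(K)}$, and $\mathsf P_e(K,\infty)>0$ for every $K$.

The proof occupies Sections IV and V. By (4), for $t\ge t_0$ the exponent lies within a factor $e^{\Delta^2/16}$ of $\sqrt3\pi\Delta/2-3\pi^2/(2t)$.

To interpret the theorem, require both errors to be at most $\alpha$ and put $L=\log(1/\alpha)$. Without quantization, the smallest truncation time is $(8+o(1))L/\Delta^2$ as $\alpha\to0$. BlockRDT attains it [1, Proposition 3.2], and the Neyman–Pearson lemma for the constant signals $\tau$ and $\tau^+$ shows that no test does better.

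*Corollary 3.3 (Two thresholds):* Suppose that Assumption 2.2 holds. Let $K=\lfloor\kappa L\rfloor$ with $\alpha\to0$, and set

$$\kappa_0=\frac1{A(0)},\qquad\kappa_1=\frac4{\sqrt3\pi\Delta}.$$

(i) If $\kappa<\kappa_0$, then for small $\alpha$ no $K$-level test meets the level $\alpha$, whatever its stopping time.

(ii) If $\kappa>\kappa_0$, the smallest truncation time is $(\kappa t_\kappa+o(1))L$, where $E(t_\kappa)=1/\kappa$. This equals $(8+o(1))L/\Delta^2$ if and only if $\kappa\ge\kappa_1$.

(iii) $2\le\kappa_1/\kappa_0\le2e^{\Delta^2/16}$.

PROOF: Statement (i) is Theorem 3.2 with $t=\infty$. By Lemma 3.1, $E$ is continuous and increases strictly from $0$ as long as it is below $A(0)$. This gives the first claim in (ii). Next, $\kappa t_\kappa=t_\kappa/E(t_\kappa)$ equals $8/\Delta^2$ exactly when $1/\kappa\le E(t_0)=1/\kappa_1$. Statement (iii) is (4) at $\mu=0$. ■

For $\Delta\le0.3$, the two thresholds are between $1$ and $1.01$ bits apart.

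*Corollary 3.4 (Memory):* With or without Assumption 2.2, the smallest number of states of a randomized, time-varying machine that meets the level $\alpha$ is $\Theta(L)$ as $\alpha\to0$.

PROOF: Necessity follows from Remark 1 and Theorem 3.2(iii). For sufficiency, accumulate the samples $N_0<n\le N$, round the sum to an integer without bias after each step, and clip it at $\pm\lceil(\tau_H+\Delta)N\rceil$. Before any clipping, the accumulated noise and rounding error form a martingale with sub-Gaussian increments. It stays below $\Delta N/4$ in absolute value with probability $1-e^{-\Omega(N)}$. On this event, for large $N$, no clipping occurs and comparing the absolute sum with $(\tau+\tau^+)N/2$ gives the correct decision. Take $N$ proportional to $L$. ■

## IV. ALGORITHM: Q-RDT

The algorithm matches the quantizer to the local oscillation of the running sum. A large oscillation forces coarse cells. It also helps the test, because the whole oscillation must fit inside one of the bands in (1).

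Fix $t<\infty$ and $\eta\in(0,1/2)$. Set

$$N=\lfloor tK\rfloor,\quad n_0=\lceil K^{2/3}\rceil,\quad\ell=\lceil K^{1/2}\rceil,\quad B=\lfloor(N-n_0)/\ell\rfloor,\quad n_b=n_0+b\ell.$$

The first $n_0$ samples are ignored. Block $b\in\{1,\dots,B\}$ consists of the times $n_{b-1}<n\le n_b$.

### A. Quantizer

The fusion center forms reconstructions $\hat Y_n$ and the sums $\hat S_n=\sum_{n_0<i\le n}\hat Y_i$. At time $n$ in block $b$, let $[a,a']$ be the convex hull of $\{\hat S_i:n_{b-1}\le i<n\}$. Define

$$W_n=[a-\eta K,\,a'+\eta K]-\hat S_{n-1},\qquad h_n=\frac{|W_n|}{(1-\eta)K}.$$

Let $\tilde Y_n$ be the point nearest to $Y_n$ in $h_n(\mathbb Z+V_n)$, where the $V_n$ are shared independent uniform variables on $[0,1]$. This is subtractive dither [15]: given the past and $Y_n$, the error $\tilde Y_n-Y_n$ is uniform on $[-h_n/2,h_n/2]$.

With $C_1=(\tau+\tau^+)t$ and $C_2=2\tau t+1$, the sensor acts as follows.

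1. If $|Y_n|>(\tau+\tau^+)n$, it sends an alarm. The test stops and accepts $\mathcal H_1$.
2. Otherwise, if $\tilde Y_n\in W_n$, it sends $\hat Y_n=\tilde Y_n$.
3. Otherwise, it sends the multiple $\hat Y_n$ of $4C_1/\eta$ nearest to $Y_n$. We call this an *exit*.

The test also stops and accepts $\mathcal H_1$ if the hull in the current block becomes longer than $C_2K$. At most $(1-\eta/2)K+5$ symbols are used, which is at most $K$ for large $K$.

### B. Weights and decision

*Lemma 4.1:* Let $g_1,\dots,g_B>0$ and $g_0=g_{B+1}=0$. There are $\mu\in(0,\bar\mu)$ and $\Delta\ge\lambda_0\ge\dots\ge\lambda_{B+1}=0$ such that $\phi(\lambda_b,g_b)\ge\mu$ for $1\le b\le B$ and

$$\frac12\sum_{b=0}^B(\lambda_b-\lambda_{b+1})\max(g_b,g_{b+1})\ge A(\mu).\tag{5}$$

PROOF: Let $g_{b^*}$ be the largest $g_b$, and put $\mu=\max_\lambda\phi(\lambda,g_{b^*})$. For $0\le g\le g_{b^*}$, the set $\{\lambda:\phi(\lambda,g)\ge\mu\}$ is an interval $[l(g),u(g)]$. As $g$ grows, this interval shrinks from $[\lambda_\mu^-,\lambda_\mu^+]$ to a point. Set

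$$\lambda_b=u\big(\max_{i\le b}g_i\big)\quad(b\le b^*),\qquad\lambda_b=l\big(\max_{i\ge b}g_i\big)\quad(b\ge b^*).$$

These numbers are nonincreasing, run from $\lambda_\mu^+$ to $\lambda_\mu^-$, and satisfy $\phi(\lambda_b,g_b)\ge\mu$.

Let $\lambda_{b+1}<\lambda<\lambda_b$. If $b<b^*$, then $\lambda_{b+1}=u(g_{b+1})$, so $h_\mu(\lambda)<g_{b+1}$. If $b\ge b^*$, then $\lambda_b=l(g_b)$, so $h_\mu(\lambda)<g_b$. Integrating over $\lambda$ gives (5). Resetting $\lambda_{B+1}$ to $0$ only increases the left side. ■

If the test reaches time $n_B$, let $\varrho_b$ be the final hull length in block $b$. Apply Lemma 4.1 to

$$g_b=\frac{\lceil\varrho_b\rceil+2\eta K}{(1-\eta)K},$$

and put $c_b=\lambda_b-\lambda_{b+1}$. Note that $h_n\le g_b$ throughout block $b$.

For $0\le b\le B$, let $m_b$ and $R_b$ be the midpoint and the length of the hull of $\{\hat S_i:|i-n_b|\le\ell,\ n_0\le i\le n_B\}$. Q-RDT accepts $\mathcal H_1$ if

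$$\Big|\sum_{b=0}^Bc_bm_b\Big|>\frac{\tau+\tau^+}2\sum_{b=0}^Bc_bn_b,\tag{6}$$

and accepts $\mathcal H_0$ otherwise.

### C. Error probabilities

*Proposition 4.2:* Uniformly over the signals in (1), the error probability of Q-RDT is at most $\exp\{-K[(1-\eta)E(t)-\eta\Delta]+o(K)\}$.

PROOF: Fix a deterministic signal. Put $e_n=\tilde Y_n-\Xi_n$ while the test runs. After it stops, put $e_n=X_n$ and $h_n=0$. The steps $h_n$ are predictable and bounded by $2(C_2+1)$, and

$$\mathbb E[e^{\lambda e_n}\mid\text{past}]=e^{\Lambda(\lambda,h_n)}.\tag{7}$$

Consider the event on which $|X_n|<\Delta n_0/2$ for all $n\le N$, and every sum of at most $\ell$ consecutive $e_n$ is at most $K^{4/5}$ in absolute value. By (2), (7) and a union bound, its complement has probability $e^{-\Omega(K^{1.1})}$. We work on this event.

At an exit, $|\hat Y_n-\tilde Y_n|=O(1)$ and the hull grows by at least $\eta K/2$. There are therefore $O(1)$ exits per block, so $\sum_n|\hat Y_n-\tilde Y_n|=O(K^{1/2})$. Also, $|S_{n_0}|\le\tau_Hn_0$. With $\mathcal E_b=\sum_{n_0<n\le n_b}e_n$, we obtain, while the test runs,

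$$\hat S_i=S_i+\mathcal E_b+O(K^{4/5})\qquad\text{for }|i-n_b|\le\ell.\tag{8}$$

Under $\mathcal H_0$, we have $|\Xi_n|\le\tau(2n-1)$ for $n>n_0$, so no alarm occurs. By (8), the hull never exceeds $C_2K$ either. Under $\mathcal H_1$, an early stop is a correct decision. A sign change of $S_n$ after time $n_0$ gives $|\Xi_n|\ge\tau^+(2n-1)$ and triggers an alarm. We may thus assume that the test reaches $n_B$ and that, under $\mathcal H_1$, $S_n$ has a constant sign $\varsigma$.

Applying (8) at both ends of each hull gives

$$
\begin{aligned}
|m_b-\mathcal E_b|&\le\tau n_b-R_b/2+o(K)&&\text{under }\mathcal H_0,\\
\varsigma(m_b-\mathcal E_b)&\ge\tau^+n_b+R_b/2-o(K)&&\text{under }\mathcal H_1.
\end{aligned}
$$

Let $b(n)$ be the block containing $n$. Summation by parts gives $\sum_bc_b\mathcal E_b=\sum_n\lambda_{b(n)}e_n$ and $\sum_bc_bn_b\ge\ell\sum_{b\ge1}\lambda_b$. Since $\sum_bc_b\le\Delta$, an error in (6) implies

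$$
\begin{aligned}
\Big|\sum_n\lambda_{b(n)}e_n\Big|-\sum_n\Lambda(\lambda_{b(n)},h_n)
&\ge\ell\sum_{b=1}^B\phi(\lambda_b,g_b)+\frac12\sum_{b=0}^Bc_bR_b-o(K)\\
&\ge K[\mu t+(1-\eta)A(\mu)-\eta\Delta]-o(K).
\end{aligned}
$$

The last step uses Lemma 4.1 and $R_b\ge(1-\eta)K\max(g_b,g_{b+1})-2\eta K-1$. The bracket is at least $(1-\eta)E(t)-\eta\Delta$.

For deterministic weights, (7) and Markov's inequality show that the left side exceeds $x$ with probability at most $2e^{-x}$. The weights used by the test are determined by the integers $\lceil\varrho_b\rceil$. They therefore take at most $(C_2K+2)^B=e^{o(K)}$ values, and a union bound completes the proof. ■

Letting $\eta\to0$ proves Theorem 3.2(i) for finite $t$. The case $t=\infty$ follows from $E(t)\to A(0)$.

## V. ANALYSIS: LOWER BOUNDS

The difficult signals have running sums that jump at random inside a window of width $Kh$. A $K$-level quantizer then leaves an uncertainty of about $h$ in each sample. To accommodate such windows, the two running sums must be separated by $\Delta n+Kh$ rather than $\Delta n$. We optimize the evolution of $h$ over time.

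### A. Profiles

Let $I(x,h)=\sup_\lambda\{\lambda x-\Lambda(\lambda,h)\}$. Dropping either term of $\Lambda$, and using $\psi''(0)>0$, gives

$$I(x,h)\le x^2/2,\qquad I(x,h)=O(x^2/h^2)\ \text{ as }x/h\to0.\tag{9}$$

A *profile* of duration $t$ is a $C^1$ function $h$ on $[0,t]$ such that $h'\ge-\Delta$ and $cs\le h(s)\le w's$ for some $0<c\le w'<w$. For $t=\infty$, the domain is $[0,\infty)$ and we also require $h'$ to have a finite limit at infinity. The cost of a profile is

$$\mathcal J(h)=\int_0^tI\Big(\frac{\Delta+h'(s)}2,\,h(s)\Big)ds.$$

By (9), the integrand is $O(1/(1+s^2))$, so the cost is finite.

*Theorem 5.1:* For every profile $h$ of duration $t\in(0,\infty]$,

$$\mathsf P_e(K,\lfloor tK\rfloor)\ge e^{-K\mathcal J(h)-o(K)}.$$

Appendix B shows that, under Assumption 2.2, there are profiles whose costs tend to $E(t)$. This gives Theorem 3.2(ii). The profile $h(s)=ws/2$ is always available and gives the lower bound in Theorem 3.2(iii). Positivity for every $K$ follows because $\mathsf P_e(K,\infty)$ is nonincreasing in $K$.

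### B. Coupling inside the cells

*Lemma 5.2:* Let an interval $\mathcal C$ of length $Kg$ be partitioned into at most $K$ Borel cells. Let $f$ be a positive nondecreasing probability density on $[0,1]$ with mean $1/2+m$. There are random variables $Y,Y',V,V',\Gamma$ such that:

(i) $Y$ and $Y'$ lie in the same cell almost surely;

(ii) $V$ and $V'$ have density $f$, and the densities of $Y$ and $Y'$, evaluated at $Y$ and $Y'$, equal $f(V)/|\mathcal C|$ and $f(V')/|\mathcal C|$;

(iii) $0\le\Gamma\le\min(Y'-Y,2g)$ and $\mathbb E\Gamma\ge2mg$.

PROOF: Choose a cell $\mathcal A$ with probability $|\mathcal A|/|\mathcal C|$. Let $Q_{\mathcal A}$ be the quantile function of the uniform law on $\mathcal A$, and let $F$ be the distribution function of $f$. For an independent uniform variable $Z$ on $[0,1]$, put

$$V'=F^{-1}(Z),\quad V=F^{-1}(1-Z),\quad Y'=Q_{\mathcal A}(V'),\quad Y=Q_{\mathcal A}(1-V).$$

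Statements (i) and (ii) follow.

Since $F(v)\le v$, we have $V+V'\ge1$. The part of $\mathcal A$ between $Y$ and $Y'$ has measure $|\mathcal A|(V+V'-1)$, so $Y'-Y$ is at least this large. Take $\Gamma=\min(|\mathcal A|,2g)(V+V'-1)$. If the cells have measures $x_1g,\dots,x_Kg$, then $\sum_ix_i=K$ and

$$\mathbb E\min(|\mathcal A|,2g)=\frac gK\sum_ix_i\min(x_i,2)\ge\frac gK\sum_i(2x_i-1)=g.$$

Together with $\mathbb E(V+V'-1)=2m$, this proves (iii). ■

### C. Proof of Theorem 5.1

Fix a $K$-level test. We construct two experiments, one for each hypothesis, in which it receives identical messages. We then compare them, by a change of measure, with signals that are independent of the noise and the seed. All estimates are uniform over tests.

*Step 1: Parameters.* Fix $\varepsilon>0$ with $w'<w-2\varepsilon$, and put

$$\tau_0=\tau-\varepsilon,\quad\tau_1=\tau^++\varepsilon,\quad\tau_2=\tau_H-\varepsilon,\qquad\eta=K^{-1/4},\quad H=K^{1/8},\quad\theta=K^{-1/16}.$$

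Let $n_1=\lceil K/H\rceil$ and $n_{j+1}=\lceil(1+\eta)n_j\rceil$. Stop at the first $N_1=n_{M+1}$ that is at least $tK$, or at least $K^7$ if $t=\infty$. Thus $M=O(\eta^{-1}\log K)$. For finite $t$, extend $h$ affinely slightly beyond $t$.

Epoch $j$ consists of the $\ell_j=n_{j+1}-n_j$ times in $(n_j,n_{j+1}]$. Define

$$s_j=n_j/K,\quad h_j=h(s_j),\quad\delta_j=\eta n_j\log K,\quad d_j=(\tau_1-\tau_0)n_j+Kh_j,$$

$$W_j=[\tau_0n_j-Kh_j,\ \tau_0n_j],\qquad W_j'=W_j+d_j.$$

Then $W_j\subset[-\tau_0n_j,\tau_0n_j]$ and $W_j'\subset[\tau_1n_j,\tau_2n_j]$. The function $h'$ is uniformly continuous in $\log s$, so, uniformly in $j$,

$$d_{j+1}-d_j=\ell_j\big(\Delta+2\varepsilon+h'(s_j)+o(1)\big).\tag{10}$$

In particular, $0<d_{j+1}-d_j\le\delta_j/2$ for large $K$. Set

$$\gamma_j=\begin{cases}\Delta+h'(s_j)+4\varepsilon,&s_j\le H,\\ \theta h_j,&s_j>H,\end{cases}\qquad r_j=\Big\lceil\frac{d_{j+1}-d_j+\varepsilon\ell_j}{\gamma_j}\Big\rceil.$$

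Let $\lambda_j>0$ solve $2\Lambda_\lambda(\lambda_j,h_j)=\gamma_j$. The inequalities $\lambda_j\le\gamma_j/2$ and $\psi'(\lambda_jh_j/2)\le\gamma_j/h_j$ show that $\lambda_j$ and $\lambda_jh_j$ are uniformly bounded.

By (10), $r_j\le\ell_j-1$ for large $K$. When $s_j>H$, we also have $r_j=O(\eta K/\theta)$. Hence

$$\sum_jr_j=O(KH).\tag{11}$$

*Step 2: Signals.* A *program* is a sequence $p=(\sigma_j,k_j)_{j\le M}$ of integers with $0\le\sigma_j\le K^8$ and $0\le k_j\le r_j$. There are $e^{o(K)}$ programs. Each defines two random signals up to time $N_1$, with running sums $S$ and $S'$.

- For $n\le n_1$, their samples equal $\tau_0$ and $\tau_0+d_1/n_1\in[\tau_1,\tau_2]$, respectively.
- At the first time of epoch $j$, both samples equal $\sigma_j$.
- At each of the next $k_j$ times, called *active*, $S_n$ is drawn afresh uniformly from $W_j$, and $S_n'$ from $W_j'$.
- At the remaining times of the epoch, both samples are zero.

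These signals are independent of the noise and the seed. Let $\mathbb E_p$ and $\mathbb E_p'$ denote expectations when the test is run on them. Call their paths *admissible* if, respectively,

$$|S_n|\le(\tau-\varepsilon)n,\qquad(\tau^++\varepsilon/2)n\le S_n'\le(\tau_H-\varepsilon)n\qquad\text{for all }n\le N_1.\tag{12}$$

*Step 3: Coupling.* We build a joint law $\mathbb Q$ with a common seed, under which the program is chosen as the test runs. Write $D=S'-S$ for the current separation.

For $n\le n_1$, use the prescribed signal values and draw $Y_n=Y_n'\sim\mathcal N(\tau_0,1)$. At time $n_1$ we have $D=d_1$. At every later inactive time, give the two experiments the same standard normal noise, so that again $Y_n=Y_n'$.

Suppose that epoch $j$ starts with $D\ge d_j$. Choose $\sigma_j=\max(0,\lceil\tau_1n_j-S'\rceil)$. After this shift,

$$S\in[-\tau_0n_j,\tau_0n_j],\qquad S'\in[\tau_1n_j,\tau_2n_j].\tag{13}$$

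Indeed, if $\sigma_j>0$, the new values satisfy $S'<\tau_1n_j+1$ and $S<\tau_0n_j+1-Kh_j\le\tau_0n_j$. The other bounds are inherited from the preceding times.

Next, take active steps as long as $D<d_{j+1}$. In an active step, let $\mathcal C$ be the interval $W_j-S_{n-1}$ with a length $\delta_j$ removed from each end. Apply Lemma 5.2 to the current quantizer restricted to $\mathcal C$, with

$$f(v)=\exp\{\lambda_jh_j(v-\tfrac12)-\psi(\lambda_jh_j/2)\}.$$

This produces $Y_n$ and $Y_n'$, which yield the same message. Independently draw $X\sim\mathcal N(\lambda_j,1)$. Use the noises $X$ and $-X$ in the two experiments, so that

$$S_n=S_{n-1}+Y_n-X,\qquad S_n'=S_{n-1}'+Y_n'+X.$$

Abort the construction in any of the following cases:

- an active step starts with $D<d_j-\delta_j/2$;
- an active step has $|X|>\delta_j/2$;
- $D<d_{j+1}$ after $r_j$ active steps.

At an active step that is not aborted, $|D-d_j|\le\delta_j/2$ before the step. Therefore

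$$\mathcal C\subset W_j-S_{n-1}+X,\qquad\mathcal C\subset W_j'-S_{n-1}'-X.\tag{14}$$

Thus $S_n\in W_j$ and $S_n'\in W_j'$, and (13) holds throughout the epoch. Since $n_{j+1}/n_j\to1$, both paths are admissible if the construction is never aborted.

We now bound the probability of aborting. An active step increases $D$ by at least $2X+\Gamma$. Since $|\mathcal C|=(1-O(\eta\log K))Kh_j$, Lemma 5.2 gives

$$\mathbb E[2X+\Gamma\mid\text{past}]\ge(1-o(1))\,2\Lambda_\lambda(\lambda_j,h_j)=(1-o(1))\gamma_j.$$

The conditional variance is at most $4+4h_j^2$. Failure after $r_j$ steps requires the sum of the centered increments to be below $-\varepsilon\ell_j/2$. Because $\Gamma\ge0$, the other two failures require a partial sum of the variables $X-\lambda_j$ to exceed $\delta_j/8$ in absolute value.

By Chebyshev's and Kolmogorov's inequalities, epoch $j$ is aborted with probability

$$O\big(r_j(1+h_j^2)/\ell_j^2\big)=O\big(H/(\eta K)\big).$$

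Here we used $\ell_j\asymp\eta Ks_j$, $h_j\asymp s_j\ge1/H$, $r_j=O(\ell_j/\gamma_j)$ and $1/\theta\le H$. The sum over the $M$ epochs is $o(1)$.

*Step 4: Change of measure.* Under a fixed program, an active observation is uniform on the corresponding interval in (14), given the past and the noise. Hence, at an active step that is not aborted, the conditional density of $(X,Y_n)$ under $\mathbb Q$ relative to its law under the program is $L_n$, where

$$\log L_n=\lambda_j\big[X+h_j(V-\tfrac12)\big]-\Lambda(\lambda_j,h_j)+\log\frac{Kh_j}{|\mathcal C|}.\tag{15}$$

For the second experiment, $L_n'$ is given by the same formula with $V'$ in place of $V$. At inactive times after $n_1$, both ratios are $1$. The first $n_1$ times contribute $O(n_1)=o(K)$ to either log-likelihood ratio, with probability tending to one.

The last term in (15) sums to $O(KH\eta\log K)=o(K)$, by (11). The rest has conditional mean $I(\gamma_j/2,h_j)\ge0$ and bounded conditional variance. Its centered sum is therefore $o(K)$ in probability, again by (11).

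By (9), the epochs with $s_j>H$ contribute at most $O(M(\eta K/\theta)\theta^2)=o(K)$ to the sum of the means. By (9) and dominated convergence, the other epochs contribute at most $K\mathcal J_\varepsilon+o(K)$, where

$$\mathcal J_\varepsilon=\int_0^tI\Big(\frac{\Delta+h'(s)+4\varepsilon}2,\,h(s)\Big)ds.$$

Thus, with $\mathbb Q$-probability at least $1/2$, the construction is not aborted and both $\prod_nL_n$ and $\prod_nL_n'$ are at most $e^x$, where $x=K\mathcal J_\varepsilon+o(K)$. There is consequently a deterministic program $p$ for which this event, together with the realized program being $p$, has probability $e^{-o(K)}$. Call the combined event $\mathcal G$.

Let $\Phi\ge0$ be a function of the seed, the first signal and the messages up to time $N_1$. Integrating the steps backward from $N_1$ gives $\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}\Phi\prod_nL_n^{-1}]\le\mathbb E_p\Phi$. The same holds for a function $\Phi'\ge0$ of the second experiment. Therefore

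$$\mathbb E_p\Phi\ge e^{-x}\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}\Phi],\qquad\mathbb E_p'\Phi'\ge e^{-x}\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}\Phi'].\tag{16}$$

*Step 5: Continuation after $N_1$.* Put $v=\tau^++\varepsilon/2$. If $t$ is finite, continue the two signals with the constants $0$ and $v$. If $t=\infty$, continue them with independent copies of the sequences in Lemma A.2. By (12), admissible paths then satisfy $\mathcal H_0$ and $\mathcal H_1$, respectively, for all $n\ge1$.

Given the seed and the messages up to $N_1$, let $a$ be the probability of not accepting $\mathcal H_0$ under the first continuation. Let $a'$ be the probability of not accepting $\mathcal H_1$ under the second. Then $a+a'\ge1/2$. For finite $t$ this holds because the test has already stopped, and for $t=\infty$ it follows from Lemma A.2.

Apply (16) to $a$ and $a'$, each multiplied by the indicator that its path is admissible. The two left sides are at most the worst-case error of the test. On $\mathcal G$, both paths are admissible and the messages coincide. Adding the two inequalities shows that the worst-case error is at least

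$$\tfrac14e^{-x}\mathbb Q(\mathcal G)=e^{-K\mathcal J_\varepsilon-o(K)}.$$

Finally, $\mathcal J_\varepsilon\to\mathcal J(h)$ as $\varepsilon\to0$, by dominated convergence. ■

## VI. CONCLUSION AND PERSPECTIVES

The guarantee of T-SeqRDT at arbitrary error levels cannot be carried over to sensors with a fixed alphabet and fixed finite memory. The number of levels must grow like $\log(1/\alpha)$, and additional samples cannot replace it. Under Assumption 2.2, formula (3) gives the complete first-order trade-off between resolution, truncation time and the larger of the two error probabilities.

The results are asymptotic, and we have not optimized Q-RDT for moderate $K$. The lower bound uses signals whose individual samples grow with time, as (1) permits, so it does not apply when a fixed amplitude bound is added to the model. The exact exponent remains open when $\Delta\ge w$ and when feedback is unavailable.

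## APPENDIX A

This appendix shows that the samples after time $K^7$ can be made almost uninformative.

*Lemma A.1:* Let $Y\sim\mathcal N(0,\sigma^2)$, and let $\mathcal A_1,\dots,\mathcal A_K$ be a Borel partition of $\mathbb R$. For every real $\omega$,

$$\sum_{u=1}^K\big|\mathbb E[e^{i\omega Y}\mathbf 1_{\mathcal A_u}(Y)]\big|\le\exp\Big(-\frac{\min(1,\sigma^2\omega^2)}{160K^2}\Big).$$

PROOF: Assume $\omega\ne0$ and put $m=\min(1,\sigma|\omega|)$. For suitable phases $\vartheta_1,\dots,\vartheta_K$, the left side equals $\sum_u\mathbb E[\cos(\omega Y-\vartheta_u)\mathbf 1_{\mathcal A_u}(Y)]$. This is at most $1-(2/\pi^2)\mathbb Ed^2$, where $d$ is the distance on the circle from $\omega Y$ to the nearest phase.

By unimodality, the density of $\omega Y$ modulo $2\pi$ is at most $1/(2\pi)+1/(\sqrt{2\pi}\sigma|\omega|)\le1/m$. Hence $d\ge m/(4K)$ with probability at least $1/2$. The left side is therefore at most $1-m^2/(16\pi^2K^2)$. ■

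*Lemma A.2:* Fix $\varepsilon,v>0$. For large $K$ and any $N_1\ge K^7$, there are random sequences $(\zeta_n)_{n>N_1}$ and $(\zeta_n')_{n>N_1}$, independent of the noise, with the following properties.

(i) Almost surely, for all $n>N_1$, both $|\sum_{N_1<i\le n}\zeta_i|$ and $|\sum_{N_1<i\le n}(\zeta_i'-v)|$ are at most $\varepsilon n/2$.

(ii) For every deterministic adaptive $K$-level quantization rule, the laws of the infinite message sequences produced by $\zeta+X$ and $\zeta'+X$ are within total variation distance $1/2$.

PROOF: Divide the times after $N_1$ into consecutive blocks. For the block that starts after time $n$, define its length $k$ and the parameters $s,\sigma,\rho$ by

$$k=\lceil1600K^2\log n\rceil\le n,\qquad s=\frac n{\sqrt k\log n},\qquad\sigma^2=1+s^2,\qquad\rho=1-\sigma^{-2}\ge\frac12.$$

In this block, use the samples $s(Z_i-\bar Z)$ for $\zeta$ and $s(Z_i-\bar Z)+v$ for $\zeta'$. Here the $Z_i$ are fresh i.i.d. standard normal variables with average $\bar Z$.

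The centered samples sum to zero over the block, and their partial sums have variance at most $n^2/\log^2n$. A Gaussian tail bound and a union bound show that (i) fails with probability $o(1)$. It suffices to prove that the distance in (ii) is $o(1)$, since we can then condition on (i).

Fix a block and all earlier messages. Let $P_y$ be the law of the observations in the block when their sum has mean $y$, so that the two cases are $y=0$ and $y=kv$. Let $P^*$ be the law of $k$ i.i.d. $\mathcal N(0,\sigma^2)$ variables.

Under both $P_y$ and $P^*$, the deviations from the block average have the same law and are independent of the sum $\Sigma$. The sum has law $\mathcal N(y,k)$ under $P_y$ and $\mathcal N(0,k\sigma^2)$ under $P^*$. Completing the square gives

$$\frac{dP_y}{dP^*}=\sigma e^{y^2/(2ks^2)}\exp\Big(-\frac{\rho(\Sigma-y/\rho)^2}{2k}\Big).$$

For a message string $u\in\{1,\dots,K\}^k$, define

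$$F_u(z)=\sigma\,\mathbb E^*\big[\mathbf 1_{\{U=u\}}e^{-\rho(\Sigma-z)^2/(2k)}\big]\ge0.$$

Then $P_y(u)=e^{y^2/(2ks^2)}F_u(y/\rho)$. With $\Omega\sim\mathcal N(0,\rho/k)$, we can write

$$F_u(z)=\sigma\,\mathbb E\big[e^{-iz\Omega}\chi_u(\Omega)\big],\qquad\chi_u(\omega)=\mathbb E^*\big[\mathbf 1_{\{U=u\}}e^{i\omega\Sigma}\big].$$

For fixed $u$, the event $\{U=u\}$ is a product of cells, so $\chi_u$ factors over the samples. Summing over the last message first and applying Lemma A.1 $k$ times gives

$$\sum_u|\chi_u(\omega)|\le\exp\big(-k\min(1,\sigma^2\omega^2)/(160K^2)\big).$$

The density of $\Omega$ is at most $\sqrt k$. Therefore

$$
\begin{aligned}
\sum_u\|F_u''\|_\infty
&\le\sigma e^{-k/(160K^2)}+\sigma\sqrt k\int_{\mathbb R}\omega^2e^{-k\sigma^2\omega^2/(160K^2)}d\omega\\
&=O\Big(n^{-9}+\frac{K^3}{k\sigma^2}\Big)=O\Big(\frac{K^3\log^2n}{n^2}\Big).
\end{aligned}
$$

A nonnegative $C^2$ function on $\mathbb R$ satisfies $(F')^2\le2F\|F''\|_\infty$. This is Glaeser's inequality [16], and it follows by minimizing the quadratic Taylor bound. Thus $\sqrt{F_u}$ is Lipschitz with squared constant at most $\|F_u''\|_\infty/2$.

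Let $\mathcal B=\sum_u\sqrt{P_0(u)P_{kv}(u)}$. For every real $c$, we have $\sum_u(c\sqrt{P_{kv}(u)}-\sqrt{P_0(u)})^2\ge1-\mathcal B^2$. Hence

$$1-\mathcal B\le\sum_u\Big(\sqrt{F_u(kv/\rho)}-\sqrt{F_u(0)}\Big)^2=O\Big(k\,\frac{K^5\log^3n}{n^2}\Big).$$

This bound is uniform over the earlier messages, and the observations in different blocks are independent. For any finite number of blocks, the Bhattacharyya affinity of the two message laws is therefore at least

$$1-O\Big(\sum_{n\ge K^7}\frac{K^5\log^3n}{n^2}\Big)=1-o(1).$$

Their total variation distance is thus $o(1)$, uniformly in the number of blocks. The same bound holds for the infinite sequences. ■

## APPENDIX B

*Lemma B.1:* Under Assumption 2.2, for every $t\in(0,\infty]$ there are profiles of duration $t$ whose costs tend to $E(t)$.

PROOF: For $0\le\mu<\bar\mu$, consider the differential equations

$$h'=-2\phi_\lambda(\lambda,h),\qquad\lambda'=2\phi_h(\lambda,h),\qquad(\lambda(0),h(0))=(\lambda_\mu^+,0).$$

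They conserve $\phi$, and $\nabla\phi$ does not vanish on the graph of $h_\mu$. The solution therefore moves along this graph with $\lambda$ decreasing. By (2) and $\phi=\mu\ge0$,

$$0\le\Delta+h'=2\Lambda_\lambda\le4\Lambda/\lambda\le2\Delta.$$

Thus $|h'|\le\Delta$. Moreover,

$$I\Big(\frac{\Delta+h'}2,h\Big)=\lambda\Lambda_\lambda-\Lambda=\mu+\frac{\lambda h'}2.\tag{17}$$

*Finite $t$.* For $\mu>0$, the solution reaches $(\lambda_\mu^-,0)$ at the finite time

$$t_\mu=\int_{\lambda_\mu^-}^{\lambda_\mu^+}\frac{d\lambda}{2|\phi_h(\lambda,h_\mu(\lambda))|}.$$

It crosses the axis $h=0$ transversally, so $t_\mu$ is continuous in $\mu$. Since $\partial_\mu h_\mu=1/\phi_h$, Tonelli's theorem gives $A(\mu)-A(\mu')=\int_\mu^{\mu'}t_\nu\,d\nu$, and hence $A'(\mu)=-t_\mu$. Integrating (17) by parts shows that the cost on $[0,t_\mu]$ is $\mu t_\mu+A(\mu)$.

As $\mu\to0$, we have $t_\mu\ge\max_\lambda h_\mu(\lambda)/\Delta\to\infty$. So a minimizer $\mu$ in (3) is positive. If $\mu<\bar\mu$, then $t=t_\mu$, and the solution above has cost $E(t)$. If $\mu=\bar\mu$, the function $h\equiv0$ has cost $\Delta^2t/8=E(t)$. In either case, $h(s)+\varepsilon s$ is a profile for $0<\varepsilon<w-\Delta$, and its cost tends to $E(t)$ as $\varepsilon\to0$.

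*Infinite $t$.* Take $\mu=0$. The solution exists for all time because $|h'|\le\Delta$. Along it, $\lambda\to0$, $h\to\infty$ and $\lambda h=2\psi^{-1}(\lambda\Delta/2-\lambda^2/2)\to0$.

Strict convexity gives $\Lambda_\lambda>\Lambda/\lambda=\Delta/2$, so $h'>0$. Since $\lambda h\to0$, we have $\lambda\Lambda_\lambda/\Lambda\to2$, and so $h'\to\Delta$. Consequently $cs\le h(s)\le\Delta s$ for some $c>0$, and $h$ is a profile. Integrating (17) by parts gives $\mathcal J(h)=A(0)=E(\infty)$. ■
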